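# Manifold-Valued Regression under Noise of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine on which output manifolds regression remains possible when the size of the noise is unrestricted. The output space is a complete Riemannian manifold with Ricci curvature bounded below, and the regression function takes values in a known compact set. The noise is Brownian motion run for an arbitrary time or, more generally, any noise that preserves the means of bounded harmonic functions. For every function class, bounded loss and sample size, we show that the minimax risk equals that of a fully specified model with outputs on the Poisson boundary. For Hölder maps of exponent at most one on a closed input manifold, the Euclidean sup-norm rate is attainable uniformly over the noise, on every ball of outputs, if and only if bounded harmonic functions separate points and tangent vectors. In that case a kernel estimator with a canonical robust loss attains the exact minimax constant. The condition holds on all irreducible symmetric spaces of noncompact type, where every isotropic noise law is covered. It also holds on every Hadamard manifold of pinched negative curvature after a generic, arbitrarily small local change of the metric.

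## 1 Introduction

Regression with output in a manifold is usually carried out by minimizing a locally weighted sum of losses [2, 3]. Hein [1] studied this estimator for a family of losses $\Gamma(d_N(y,q))$ that includes the squared, the $L_1$ and the Huber loss. He proved consistency for compact manifolds and concluded that manifold-valued output is no harder than Euclidean output. The choice of a robust loss was left to cross-validation.

Recent work gives finite-sample guarantees for unbounded output spaces and heavy-tailed noise. Schötz [4] needs a moment of order $\alpha\in(1,2]$, and Im and Kurisu [5] obtain minimax rates under a second moment. These bounds grow with the size of the noise. In Euclidean space this is unavoidable, because large noise destroys all information about the regression function.

In this paper we ask how much information survives on a general manifold, and which loss extracts it. Some assumption on the noise is needed, since noise confined to a geodesic line reproduces the Euclidean problem. Our basic model is Brownian noise, the intrinsic analogue of Gaussian noise [6], with no bound on its duration. For complete manifolds with Ricci curvature bounded below, and regression functions with values in a known compact set, we prove the following.

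- The problem has exactly the same minimax risk as a regression problem on the Poisson boundary with no unknown noise parameter (Theorem 1).
- A kernel estimator with one canonical Lipschitz loss has a fast excess risk rate over Hölder classes, uniformly over the noise (Theorem 2).
- If bounded harmonic functions separate points and tangent vectors, this estimator is minimax in sup-norm, including the constant (Theorem 3). Otherwise, on large balls of outputs, no estimator attains the Euclidean rate (Corollary 1).
- The separation condition is generic under small local changes of the metric once there are $2\dim N+2$ independent bounded harmonic functions (Theorem 4).

Thus manifold-valued regression can be much easier than Euclidean regression. The optimal loss is in general not a function of the distance. On $r\times r$ positive definite matrices of determinant one, the standard distance-based losses lose a factor of at least $(r+1)/3$ in worst-case asymptotic variance (Proposition 1).

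Several ingredients have predecessors. Pennec [7] computed that negative curvature accelerates the convergence of the Fréchet mean; his variance formula for uniform laws on hyperbolic spheres stays bounded as the radius grows. Likelihood estimation from boundary data underlies Tyler's distribution-free scatter estimator [8] and the conformal barycenter [9, 10]. In the Poincaré disc our loss reduces to the barycenter objective of [11]. The Fisher metric of Poisson kernels is studied in [12, 13, 14]. The proof of Theorem 1 rests on the zero-two law [15, 16]. Theorem 3 follows the scheme of Korostelev [17] and Donoho [18] for real output and Gaussian noise; see [19] for manifold input. Theorem 4 is a bounded counterpart of the harmonic embeddings of Greene and Wu [20], proved by transversality in the manner of [21].

## 2 Noise models and a loss function for manifold-valued output

Throughout, $N$ is a connected complete Riemannian manifold of dimension $n\ge2$ with $\mathrm{Ric}\ge-(n-1)\kappa^2$ for some $\kappa\ge0$, and $o\in N$ is a base point. Brownian motion $W_t$, with generator $\Delta$, then exists for all times. We write $P_t(q,\cdot)$ for its law when started at $q$, and $H^\infty$ for the space of bounded harmonic functions.

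We use the classical Poisson–Martin representation [22]. There are a compact metric space $\Xi$, a probability measure $\nu$ on $\Xi$ and a continuous function $K:N\times\Xi\to(0,\infty)$ with the following properties.

- Each $K(\cdot,\xi)$ is harmonic, $K(o,\xi)=1$, and each $\nu_q=K(q,\cdot)\,\nu$ is a probability measure.
- The map $f\mapsto Hf$, where $Hf(q)=\int f\,d\nu_q$, is an isometry of $L^\infty(\nu)$ onto $H^\infty$.
- Brownian motion started at $q$ has an exit point $W_\infty$ with law $\nu_q$, and the martingale $Hf(W_t)$ converges to $f(W_\infty)$.

The space $(\Xi,\nu)$ is the *Poisson boundary*. For recurrent $N$ it is a single point.

Put $b(q,\xi)=-\log K(q,\xi)$. By the Harnack inequality and interior Schauder estimates, $b$ and its first three derivatives in $q$ are bounded on compact subsets of $N$, uniformly in $\xi$. The sharp gradient estimate for positive harmonic functions [23] gives $|\nabla b|\le(n-1)\kappa$ everywhere.

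**Definition 1** *A probability measure $\mu$ on $N$ is centered at $q$ if $\int u\,d\mu=u(q)$ for all $u\in H^\infty$. A noise class $\mathcal C$ assigns to each $q$ a set $\mathcal C_q$ of laws centered at $q$ which contains $P_t(q,\cdot)$ for every $t>0$.*

By optional stopping, the law of $W_\tau$ is centered at the starting point for every almost surely finite stopping time $\tau$. Centered noise therefore needs no moments, density or symmetry. Our upper bounds hold for the largest noise class and our lower bounds for the smallest.

Taking $u=H1_E$ shows that $\mu$ is centered at $q$ exactly when

$$\int_N\nu_y\,\mu(dy)=\nu_q. \tag{1}$$

**Definition 2** *The harmonic loss and the boundary information are*

$$L(y,q)=\mathrm{KL}(\nu_y\|\nu_q)=\int\big(b(q,\xi)-b(y,\xi)\big)\,\nu_y(d\xi),\qquad J_q=\int\nabla b(q,\xi)\otimes\nabla b(q,\xi)\,\nu_q(d\xi).$$

Derivatives of $L$ always refer to the second argument. This loss has an exact excess risk formula, as the Euclidean squared loss does, and a bounded gradient, as the $L_1$-loss does.

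**Lemma 1** *We have $|\nabla L(y,q)|\le(n-1)\kappa$, $\nabla L(p,p)=0$ and $\nabla^2L(p,p)=J_p$. If the law of $Y$ is centered at $p$, then for all $q,q'\in N$ and $v\in T_qN$,*

$$\mathbb E\big[L(Y,q)-L(Y,q')\big]=L(p,q)-L(p,q'), \tag{2}$$

$$\mathbb E\big(L(Y,q)-L(Y,q')\big)^2\le\int\big(b(q,\cdot)-b(q',\cdot)\big)^2d\nu_p,\qquad \mathbb E\langle\nabla L(Y,q),v\rangle^2\le\int\langle\nabla b(q,\cdot),v\rangle^2d\nu_p. \tag{3}$$

**Proof:** We have $L(y,q)-L(y,q')=\int(b(q,\cdot)-b(q',\cdot))\,d\nu_y$. This gives the gradient bound, and together with (1) and Jensen's inequality it gives (2) and (3). The two identities at $q=p$ follow by differentiating $\int e^{-b(q,\cdot)}d\nu=1$ twice. $\square$

In particular, the center $p$ is a Bayes optimal prediction, and the excess risk of $q$ is $L(p,q)$ for every centered noise law. The same representation shows that $L(y,q)-L(y,q')$ and its first three derivatives are bounded for $q,q'$ in a compact set, uniformly in $y\in N$. Hence (2) may be differentiated under the expectation.

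**Definition 3** *$N$ is resolved if*

1. *for all $p\ne q$ there is $u\in H^\infty$ with $u(p)\ne u(q)$, and*
2. *for every nonzero tangent vector $v$ there is $u\in H^\infty$ with $du(v)\ne0$.*

The first condition says that $L(p,q)>0$ for $p\neq q$. The second says that every $J_q$ is positive definite.

## 3 The harmonic kernel estimator and its special cases

We observe an i.i.d. sample $(X_i,Y_i)_{i=1}^l$ in $M\times N$. Given $X_i=x$, the output has an unknown law $\mu_x\in\mathcal C_{\phi(x)}$, where $\phi:M\to N$ is the regression function. The dependence of $\mu_x$ on $x$ is only assumed to be measurable.

**Definition 4** *For a compact set $D'\subset N$, a kernel $k$ and a bandwidth $h$, the harmonic kernel estimator is any choice of*

$$\phi_l(x)\in\underset{q\in D'}{\arg\min}\ \sum_{i=1}^l k\big(d_M(x,X_i)/h\big)\,L(Y_i,q). \tag{4}$$

This is the estimator of [1] with the distance-based loss replaced by $L$. We describe it for several output spaces.

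**Euclidean and compact output:** If $N$ is compact or has nonnegative Ricci curvature, all bounded harmonic functions are constant and $L\equiv0$. Theorem 1 then says that no information survives.

**Surfaces:** A simply connected surface is conformal to the sphere, the plane or the disc, and harmonicity is conformally invariant. The surface is thus resolved exactly in the last case. The Poisson kernel of the disc gives

$$L(y,q)=2\log\cosh\big(d_P(y,q)/2\big),\qquad J=\tfrac12 g_P.$$

Here $g_P$ is the Poincaré metric of curvature $-1$ in the conformal class of $N$, and $d_P$ is its distance. So $L$ is a Huber-type loss of $d_P$, which in general differs from $d_N$.

**Symmetric spaces:** Let $N$ be an irreducible symmetric space of noncompact type, and let $\lambda_0>0$ be the bottom of the spectrum of $-\Delta$. One can take for $\Xi$ the Furstenberg boundary. Then $\nu_q$ is the unique probability measure on $\Xi$ invariant under the stabilizer of $q$, and $b(\cdot,\xi)$ is $2\sqrt{\lambda_0}$ times a Busemann function [24, 25].

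Call $\mu$ *isotropic* about $q$ if it is invariant under this stabilizer. The left side of (1) is then invariant too, so $\mu$ is centered at $q$. Hence the isotropic laws form a noise class.

Busemann functions have unit gradient, so $\operatorname{tr}J_q=4\lambda_0$. Irreducibility gives

$$J_q=\frac{4\lambda_0}{n}\,\mathrm{Id}. \tag{5}$$

Busemann functions are also convex. Thus $L(p,\cdot)$ is convex with a nondegenerate minimum at $p$, and $N$ is resolved.

**Positive definite matrices:** Let $\mathcal P_r$, $r\ge2$, be the symmetric space of positive definite $r\times r$ matrices of determinant one, with metric $\operatorname{tr}(q^{-1}Vq^{-1}V')$. Boundary points are complete flags. Represent a flag by an orthogonal matrix $O$, and let $O_i$ consist of its first $i$ columns. With $o$ the identity matrix,

$$b(q,O)=\sum_{i=1}^{r-1}\log\det\big(O_i^\top q^{-1}O_i\big),\qquad 4\lambda_0=\frac{r(r^2-1)}{12}.$$

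Isotropic noise includes every $Y=q^{1/2}Sq^{1/2}$ with orthogonally invariant $S\in\mathcal P_r$, for instance normalized Wishart matrices.

## 4 Implementation of the estimator

The integral in $L$ can be avoided. Draw $\xi_i\sim\nu_{Y_i}$ independently, once for each observation, and replace $L(Y_i,q)$ in (4) by $b(q,\xi_i)$. By (1), the conditional law of $\xi_i$ given $X_i$ is $\nu_{\phi(X_i)}$. The derivative bounds and the relations (2) and (3) remain valid, so Theorems 2 and 3 also hold for this version.

On $\mathcal P_r$ one obtains $\xi_i$ from the QR decomposition of $Y_i^{1/2}G_i$, where $G_i$ is a standard Gaussian matrix. On symmetric spaces of noncompact type the objective is geodesically convex. On a general manifold it need not be convex, and the Poisson kernel need not be explicit. Our results concern global minimizers.

## 5 Minimax risk under noise of arbitrary size

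Fix a law for $X$ on a measurable space $M$. Let $\mathcal F$ be a set of measurable maps from $M$ into a compact set $D\subset N$, and let $\ell(a,\phi)\in[0,1]$ be a measurable loss for a decision $a$. We compare three minimax risks over $\mathcal F$, allowing randomized estimators:

- $\mathcal R_l(\mathcal C)$, when the laws $\mu_x\in\mathcal C_{\phi(x)}$ are unknown and the worst case is also taken over them;
- $\mathcal R_l^t$, when $\mu_x=P_t(\phi(x),\cdot)$ with known $t$;
- $\mathcal R_l^\Xi$, when the output is a boundary point with conditional law $\nu_{\phi(x)}$.

**Theorem 1** *For every noise class $\mathcal C$ and every sample size $l$,*

$$\mathcal R_l(\mathcal C)=\mathcal R_l^\Xi=\lim_{t\to\infty}\mathcal R_l^t.$$

So arbitrary unknown centered noise, varying freely with the input, is exactly as hard as known Brownian noise in the limit of long duration. We evaluate this risk under the following assumptions.

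**Assumptions (A):**

1. $M$ is a closed Riemannian manifold of dimension $m\ge1$.
2. $X$ has a continuous density $\pi$ with minimum $\pi_{\min}>0$.
3. $D$ and $D'$ are the closed balls about $o$ of radii $R>0$ and $R+1$.
4. $\mathcal F$ consists of all $\phi:M\to D$ with $d_N(\phi(x),\phi(x'))\le A\,d_M(x,x')^\beta$, where $A>0$ and $0<\beta\le1$.
5. The kernel is $k(s)=(1-s^\beta)_+$.

Below, $\sup_{\phi,\mu}$ ranges over all $\phi\in\mathcal F$ and all conditional laws from a given noise class. We write $d_\infty(\phi,\phi')=\sup_xd_N(\phi(x),\phi'(x))$. The next result does not require $N$ to be resolved.

**Theorem 2** *Suppose (A) holds and $h\asymp(\log l/l)^{1/(2\beta+m)}$. There is a constant $C$, independent of the noise, such that the pointwise excess risk satisfies*

$$\sup_{\phi,\mu}\mathrm P\Big(\sup_{x\in M}L\big(\phi(x),\phi_l(x)\big)>C\,(\log l/l)^{\frac{2\beta}{2\beta+m}}\Big)\to0.$$

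Let $j$ be the minimum over $q\in D$ of the smallest eigenvalue of $J_q$. For $a=1,2$ put $c_a=\int_{\mathbb R^m}k(|u|)^a\,du$. If $j>0$, define

$$h_l=\left(\frac{2m}{2\beta+m}\cdot\frac{\log l}{l\,\pi_{\min}\,j\,A^2c_2}\right)^{\frac1{2\beta+m}},\qquad \psi_l=A\,h_l^\beta. \tag{6}$$

**Theorem 3** *Suppose (A) holds and $N$ is resolved. For every noise class and every $\varepsilon\in(0,1)$, the estimator (4) with bandwidth $h_l$ satisfies*

$$\sup_{\phi,\mu}\mathrm P\big(d_\infty(\phi_l,\phi)>(1+\varepsilon)\psi_l\big)\to0.$$

*This remains true if an adversary who sees the sample replaces $o(l\,h_l^m\psi_l)$ outputs by arbitrary points. Conversely, with the infimum taken over all estimators,*

$$\inf_{\hat\phi}\sup_{\phi,\mu}\mathrm P\big(d_\infty(\hat\phi,\phi)\ge(1-\varepsilon)\psi_l\big)\to1.$$

Formula (6) is the sharp threshold for real-valued regression with Gaussian noise of variance $1/j$. The geometry of the output space therefore caps the effective noise variance. On irreducible symmetric spaces of noncompact type, (5) shows that the cap over all isotropic laws is $n/(4\lambda_0)$. In general the gradient bound gives $j\le(n-1)^2\kappa^2/n$, with equality in constant curvature $-\kappa^2$.

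**Corollary 1** *Suppose (A) holds, and fix any noise class.*

1. *Estimators that are consistent in $d_\infty$, uniformly in $(\phi,\mu)$, exist for every $R$ if and only if $H^\infty$ separates the points of $N$.*
2. *Estimators with error $O_{\mathrm P}\big((\log l/l)^{\beta/(2\beta+m)}\big)$ in $d_\infty$, uniformly in $(\phi,\mu)$, exist for every $R$ if and only if $N$ is resolved.*

Finally we show that resolved manifolds are plentiful and need no symmetry. For a nonempty relatively compact open set $U\subset N$, let $\mathcal M_U$ be the set of smooth metrics that agree with the given metric $g$ outside $U$, with the $C^\infty$ topology. All of them are complete with Ricci curvature bounded below.

**Theorem 4** *Suppose $\dim H^\infty\ge2n+2$. For every such $U$, the resolved metrics form a dense $G_\delta$ subset of an open neighborhood of $g$ in $\mathcal M_U$.*

On a Hadamard manifold with sectional curvature between two negative constants, the Dirichlet problem at infinity is solvable [26, 27]. Hence $\dim H^\infty=\infty$ and the theorem applies. We do not decide whether every such manifold of dimension at least three is resolved without perturbation.

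## 6 Comparison with distance-based losses

We compare losses on $\mathcal P_r$ by the usual sandwich formula for the asymptotic variance of an M-estimator. For an isotropic law $\mu$, the expected Hessian and the covariance of the gradient at the center are multiples of the identity. The variance per coordinate for a loss $\tilde L$ is therefore

$$V(\tilde L,\mu)=\frac{n\,\mathbb E|\nabla\tilde L|^2}{(\mathbb E\,\Delta\tilde L)^2}.$$

**Proposition 1** *On $\mathcal P_r$ we have $V(L,\mu)\le1/j$ for every isotropic $\mu$. Let $\Gamma$ be convex, nondecreasing and not identically zero, with $\Gamma(0)=0$. Suppose that for large $s$ it is twice continuously differentiable and satisfies $\Gamma(2s)\le\alpha\Gamma(s)$. Then, over the isotropic laws for which $V$ is defined,*

$$\sup_\mu V(\Gamma\circ d_N,\mu)\ge\frac{r+1}{3}\cdot\frac1j.$$

**Proof:** By Lemma 1, $\mathbb E\,\Delta L=nj$ and $\mathbb E|\nabla L|^2\le nj$. This proves the first claim.

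For the second, let $Y=O\exp(TE)O^\top$. Here $O$ is Haar distributed, $T$ is independent and uniform on $[t,2t]$, and

$$E=\operatorname{diag}(r-1,-1,\dots,-1)\big/\sqrt{r(r-1)}.$$

The curvature operator along the unit vector $E$ has eigenvalue $-a^2$ with multiplicity $r-1$, where $a=\frac12\sqrt{r/(r-1)}$. Its other eigenvalues vanish. So at the identity matrix $d_N(Y,\cdot)=T$ and

$$\Delta d_N(Y,\cdot)=(r-1)a\coth(aT)+\frac{n-r}{T}=\tfrac12\sqrt{r(r-1)}+O(1/t).$$

Convexity and the doubling condition give

$$\mathbb E\,\Gamma''(T)\le\frac{\Gamma'(2t)}t\le\frac{\Gamma(4t)}{2t^2}\le\frac{\alpha^2\Gamma(t)}{2t^2}\le\frac{\alpha^2}{2t}\,\mathbb E\,\Gamma'(T).$$

Now use $\Delta(\Gamma\circ d_N)=\Gamma''+\Gamma'\Delta d_N$ and $\mathbb E\,\Gamma'^2\ge(\mathbb E\,\Gamma')^2$. They yield $\liminf_{t\to\infty}V\ge4n/(r(r-1))$. Since $1/j=12n/(r(r^2-1))$, the claim follows. $\square$

The proposition covers the $L_p$, Huber and $\varepsilon$-insensitive losses of [1].

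## 7 Proofs

We write $\|\sigma\|=\sup_{|f|\le1}\sigma(f)$ for finite signed measures. The first lemma is a form of the zero-two law [15, 16]. We include its proof for completeness.

**Lemma 2** *For every finite signed measure $\sigma$ on $N$,*

$$\lim_{t\to\infty}\|\sigma P_t\|=\sup\{\sigma(u):u\in H^\infty,\ |u|\le1\}.$$

**Proof:** The norm is nonincreasing in $t$. The inequality $\ge$ follows from $P_tu=u$.

For the converse, choose $|f_t|\le1$ with $\sigma(P_tf_t)=\|\sigma P_t\|$. By interior parabolic estimates, the functions $(r,y)\mapsto P_{t+r}f_t(y)$ converge locally uniformly along a sequence $t\to\infty$. The limit $u$ solves the heat equation on $\mathbb R\times N$, satisfies $|u|\le1$, and has $\sigma(u(0,\cdot))=\lim\|\sigma P_t\|$. It remains to show that $u$ does not depend on time.

Fix $s>0$, and put $v(r,y)=u(r+s,y)-u(r,y)$ and $a=\sup v$. By the Li–Yau Harnack inequality [28], every nonnegative solution $w$ on $\mathbb R\times N$ satisfies $w(r-s,y)\le Cw(r,y)$ with $C=C(n,\kappa,s)$. Apply this repeatedly to $w=a-v$, starting at a point where $w<\eta$. For every integer $I\ge1$, telescoping gives

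$$2\ge\sum_{i=0}^{I-1}v(r-is,y)\ge Ia-\eta\sum_{i=0}^{I-1}C^i.$$

Letting $\eta\to0$ and then $I\to\infty$ shows $a\le0$. The same argument for $-u$ gives $v=0$. $\square$

**Lemma 3** *There are Markov kernels $T_t$ from $\Xi$ to $N$ such that $\sup_{q\in D}\|\nu_qT_t-P_t(q,\cdot)\|\to0$ for every compact $D$.*

**Proof:** Put $T_t(\xi,dy)=K(y,\xi)P_t(o,dy)$. Its mass is at most one, because $K(W_t,\xi)$ is a positive local martingale. The $\nu$-average of the mass is one. So $T_t(\xi,\cdot)$ is a probability measure outside a $\nu$-null set, on which we redefine it arbitrarily.

Fix $q$, and let $f=K(q,\cdot)$ and $u=Hf$. Then $m_t:=\nu_qT_t$ equals $u(y)P_t(o,dy)$. For Brownian motion started at $o$, set

$$\eta_s=\mathbb E\,|f(W_\infty)-u(W_s)|,$$

which tends to zero as $s\to\infty$. For $t>s$ and a function $g$ on $N$ with $|g|\le1$, the martingale property gives

$$(m_t-m_sP_{t-s})(g)=\mathbb E\big[(f(W_\infty)-u(W_s))\,g(W_t)\big]\le\eta_s.$$

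For a function $g$ on $\Xi$ with $|g|\le1$ we have $Hg(q)=\mathbb E[f(W_\infty)g(W_\infty)]$. Therefore

$$\big(P_s(q,\cdot)-m_s\big)(Hg)=\mathbb E\big[(f(W_\infty)-u(W_s))\,g(W_\infty)\big]\le\eta_s.$$

Lemma 2 applied to $P_s(q,\cdot)-m_s$ now yields $\limsup_t\|P_t(q,\cdot)-m_t\|\le2\eta_s$. Letting $s\to\infty$ proves convergence for each $q$.

The maps $q\mapsto\nu_q$ and $q\mapsto P_1(q,\cdot)$ are norm continuous by Scheffé's lemma, and Markov kernels contract the norm. Hence the functions $q\mapsto\|\nu_qT_t-P_t(q,\cdot)\|$, $t\ge1$, are equicontinuous. The convergence is thus uniform on $D$. $\square$

**Proof of Theorem 1** Since $\mathcal C$ contains Brownian noise, $\mathcal R_l^t\le\mathcal R_l(\mathcal C)$.

Given a sample with centered noise, draw $\xi_i\sim\nu_{Y_i}$ independently. By (1), the pairs $(X_i,\xi_i)$ have exactly the law of the boundary model. Hence $\mathcal R_l(\mathcal C)\le\mathcal R_l^\Xi$.

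Given a boundary sample, apply $T_t$ to each output and use an estimator for Brownian noise of duration $t$. This shows

$$\mathcal R_l^\Xi\le\mathcal R_l^t+l\sup_{q\in D}\|\nu_qT_t-P_t(q,\cdot)\|.$$

Lemma 3 completes the proof. $\square$

**The design.** In the next two proofs $h\asymp(\log l/l)^{1/(2\beta+m)}$. Constants and $o(1)$ terms are uniform in $x$, $\phi$ and $\mu$. A *fine net* is a net of mesh $l^{-B}$ with $B$ a sufficiently large constant. Its size is polynomial in $l$.

Put $k_i(x)=k(d_M(x,X_i)/h)$. With probability tending to one, simultaneously for all $x$,

$$\sum_ik_i(x)^a=lh^m\pi(x)\big(c_a+o(1)\big)\quad(a=1,2),\qquad \#\{i:d_M(x,X_i)\le2h\}\le Clh^m. \tag{7}$$

Indeed, the expectations have this form by normal coordinates and the uniform continuity of $\pi$. Since $lh^m$ grows like a power of $l$, Bernstein's inequality gives (7) on a fine net, even with radius $3h$ in the count. The bound $|k_i(x)-k_i(x')|\le(d_M(x,x')/h)^\beta$ extends it to all of $M$.

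We condition on a design satisfying (7). The weights $w_i=k_i/\sum_{i'}k_{i'}$ then satisfy

$$w_i(x)\le\frac C{lh^m},\qquad |w_i(x)-w_i(x')|\le\frac C{lh^m}\Big(\frac{d_M(x,x')}h\Big)^\beta\quad\text{if }d_M(x,x')\le h. \tag{8}$$

We abbreviate $p=\phi(x)$, $p_i=\phi(X_i)$ and $F_x(q)=\sum_iw_i(x)L(Y_i,q)$. Note that $d_N(p,p_i)\le Ah^\beta$ whenever $w_i(x)>0$.

**Proof of Theorem 2** Consider the pseudometric $\rho(q,q')=\|b(q,\cdot)-b(q',\cdot)\|_{L^2(\nu)}$, which is at most $C\,d_N(q,q')$. With $z=b(q',\cdot)-b(q,\cdot)$ we have

$$L(q,q')=\int(e^{-z}-1+z)\,d\nu_q.$$

Since $b$ is bounded on $D'\times\Xi$, it follows that $L\asymp\rho^2$ on $D'\times D'$.

Fix $x$ and $q\in D'$, and let $Z_i=L(Y_i,q)-L(Y_i,p)$. For indices with $w_i>0$, Lemma 1 and the triangle inequality for $\rho$ give

$$|Z_i|\le C,\qquad \mathbb EZ_i^2\le C\rho(p,q)^2,\qquad \mathbb EZ_i=L(p_i,q)-L(p_i,p)\ge c\,\rho(p,q)^2-Ch^{2\beta}.$$

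We have $\log l/(lh^m)\le Ch^{2\beta}$. By (8) and Bernstein's inequality, for any fixed $B'$ and with probability at least $1-l^{-B'}$,

$$\sum_iw_i(\mathbb EZ_i-Z_i)\le C\big(\rho(p,q)h^\beta+h^{2\beta}\big)\le\tfrac c2\rho(p,q)^2+C'h^{2\beta}.$$

Take a union bound over a fine net of $M\times D'$. Both $F_x(q)-F_x(\phi(x))$ and $\rho(\phi(x),q)^2$ are Hölder in $(x,q)$ with constants polynomial in $l$. Hence, with probability tending to one,

$$F_x(q)-F_x(\phi(x))\ge c\,L(\phi(x),q)-Ch^{2\beta}\qquad\text{for all }x\in M,\ q\in D'. \tag{9}$$

At $q=\phi_l(x)$ the left side is nonpositive. $\square$

**Proof of Theorem 3** Write $h=h_l$ and $\psi=\psi_l$. By (6),

$$lh^m\pi_{\min}\,j\,c_2\,\psi^2=\big(2m+o(1)\big)\log(1/h). \tag{10}$$

*Linearization.* By compactness, $L$ is bounded away from zero on pairs in $D'$ at distance at least any given $\delta>0$. So (9) gives $d_\infty(\phi_l,\phi)\to0$ in probability. In particular $\phi_l(x)$ lies in the interior of $D'$ and is a critical point of $F_x$.

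By Lemma 1, $\mathbb E\nabla^2F_x(p)=\sum_iw_i\nabla^2L(p_i,p)=J_p+o(1)$. Hoeffding's inequality on a fine net gives $\sup_x\|\nabla^2F_x(p)-J_p\|\to0$ in probability. Expand the gradient along the geodesic from $p$ with velocity $v=\log_p\phi_l(x)$. Since third derivatives are bounded,

$$0=\nabla F_x(p)+\nabla^2F_x(p)\,v+O(|v|^2).$$

Thus, uniformly in $x$,

$$d_N(\phi_l(x),p)\le\big(1+o_{\mathrm P}(1)\big)\,\big|J_p^{-1}\nabla F_x(p)\big|. \tag{11}$$

By (8), replacing $o(lh^m\psi)$ outputs changes $F_x-F_x(p)$ and its first two derivatives on $D'$ by $o(\psi)$. The argument leading to (11) remains valid, and the right side changes by $o(\psi)$. It therefore suffices to bound $J_p^{-1}\nabla F_x(p)$ for the uncorrupted sample.

*Bias.* Uniformly in $\xi$,

$$K(p_i,\xi)=K(p,\xi)\big(1-\langle\nabla b(p,\xi),\log_pp_i\rangle+O(\psi^2)\big).$$

Since $\int\nabla b(p,\cdot)\,d\nu_p=0$, we obtain

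$$\mathbb E\nabla L(Y_i,p)=\int\nabla b(p,\cdot)\,d\nu_{p_i}=-J_p\log_pp_i+O(\psi^2).$$

If $w_i>0$, the Hölder condition reads $d_N(p,p_i)\le\psi(1-k_i)$. With (7) this gives

$$\big|J_p^{-1}\mathbb E\nabla F_x(p)\big|\le\psi\sum_iw_i(1-k_i)+O(\psi^2)=\psi\Big(1-\frac{c_2}{c_1}+o(1)\Big). \tag{12}$$

*Fluctuations.* Let $Z(x)=J_p^{-1}(\nabla F_x(p)-\mathbb E\nabla F_x(p))$, and let $e\in T_pN$ be a unit vector. We have $d\nu_{p_i}/d\nu_p=1+o(1)$ whenever $w_i>0$. So (3) and (7) give

$$\operatorname{Var}\langle Z(x),e\rangle\le\big(1+o(1)\big)\langle e,J_p^{-1}e\rangle\sum_iw_i^2\le\frac{(1+o(1))\,c_2}{c_1^2\,lh^m\pi_{\min}\,j}.$$

The summands are bounded by $C/(lh^m)$, and $\psi\to0$. For fixed $\delta\in(0,1)$, Bernstein's inequality and (10) therefore yield

$$\mathrm P\Big(\langle Z(x),e\rangle>(1+\delta)\frac{c_2}{c_1}\psi\Big)\le h^{m(1+\delta)^2-o(1)}.$$

Take a coarse net of $M$ with mesh $h^{1+\delta}$ and size $O(h^{-m(1+\delta)})$. At each of its points take a $\delta$-net of unit vectors. By a union bound, with probability tending to one, $|Z|\le\frac{1+\delta}{1-\delta}\frac{c_2}{c_1}\psi$ on the coarse net.

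To compare different points, view tangent vectors as Euclidean vectors through an isometric embedding of $N$. Let $d_M(x,x')\le h^{1+\delta}$. By (7) and (8), $Z(x)-Z(x')$ is a sum of at most $Clh^m$ independent centered vectors, each of norm at most $Ch^{\delta\beta}/(lh^m)$. Hoeffding's inequality bounds it by

$$Ch^{\delta\beta}\sqrt{\log l/(lh^m)}=o(\psi),$$

with probability tending to one, simultaneously for all $x$ in a fine net and their nearest coarse points $x'$. Hölder continuity extends this to all of $M$. As $\delta$ is arbitrary,

$$\sup_x|Z(x)|\le\Big(\frac{c_2}{c_1}+o_{\mathrm P}(1)\Big)\psi.$$

Together with (11) and (12), this proves the upper bound.

*Lower bound.* By Theorem 1, applied to an indicator loss, we may work in the boundary model. Let $\theta=1-\varepsilon$, and choose $\delta>0$ with $\vartheta:=(1+\delta)^3\theta^2<1$.

Choose an interior point $q_0$ of $D$ and a unit vector $e$ with $\langle e,J_{q_0}e\rangle\le(1+\delta)j$. Put $\gamma(s)=\exp_{q_0}(se)$. In an open set where $\pi\le(1+\delta)\pi_{\min}$, choose $S\ge ch^{-m}$ points $x_a$ at mutual distance at least $(2+2^{1/\beta})h$. For $\sigma\in\{\pm1\}^S$ define

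$$\phi_\sigma(x)=\gamma\Big(\theta\psi\sum_a\sigma_a\,k\big(d_M(x,x_a)/h\big)\Big).$$

Each bump is Hölder with constant $A$. Points in different bumps are at distance at least $2^{1/\beta}h$, while their images are within $2\psi$ of each other. So $\phi_\sigma\in\mathcal F$ for large $l$. An estimate within distance less than $\theta\psi$ of $\phi_\sigma$ at every $x_a$ determines $\sigma$.

Give $\sigma$ the uniform prior and condition on a design satisfying (7). The observations in different bumps form independent testing problems. Let $Q_\pm$ be the two laws of the outputs in one bump, and let $Q_0$ be their law under the constant map $q_0$. Lemma 1 gives $L(q_0,\gamma(s))=\frac12\langle e,J_{q_0}e\rangle s^2+O(|s|^3)$. By (7) and (10), under $Q_0$ the variable $\log(dQ_0/dQ_\pm)$ has mean at most

$$\big((1+\delta)^2\theta^2+o(1)\big)\,m\log(1/h).$$

Its variance is $O(lh^m\psi^2)=O(\log(1/h))$. By Chebyshev's inequality it exceeds $\vartheta m\log(1/h)$ with probability at most $1/4$ for large $l$. Consequently every event of $Q_0$-probability at least $1/2$ has probability at least $h^{\vartheta m}/4$ under both $Q_+$ and $Q_-$.

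One of the two decision regions of the Bayes test is such an event. Its error probability is therefore at least $h^{\vartheta m}/8$. The probability of recovering all signs is at most $\exp(-Sh^{\vartheta m}/8)$, which tends to zero. $\square$

**Proof of Corollary 1** If $H^\infty$ separates points, uniform consistency follows from Theorem 2 and compactness. Otherwise $\nu_p=\nu_q$ for some $p\ne q$, and for large $R$ both constant maps belong to $\mathcal F$. They are indistinguishable in the boundary model. By Theorem 1, the minimax probability of an error of at least $d_N(p,q)/2$ is at least $1/2$ for every $l$.

For the second claim, sufficiency is Theorem 3. In view of the first claim, it remains to consider the case where some $J_{q_0}$ is singular. Choose $R$ so that $q_0$ is interior to $D$. The proof of the lower bound in Theorem 3 does not use that $N$ is resolved, and it now applies with any positive number in place of $j$ in (6). So the minimax error exceeds every constant multiple of $(\log l/l)^{\beta/(2\beta+m)}$. $\square$

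**Proof of Theorem 4** We first show that bounded harmonic functions can be deformed along with the metric.

Let $g_0\in\mathcal M_U$ admit a nonconstant bounded harmonic function. Then it has a minimal positive Green function $G$, and we use the same letter for the Green operator. All operators below refer to $g_0$. For $g'\in\mathcal M_U$, being $g'$-harmonic means

$$\operatorname{div}\big((\mathrm{Id}+S)\nabla u'\big)=0,\qquad \mathrm{Id}+S=\sqrt{\det g'}\,(g')^{-1},$$

where $g'$ is written in a $g_0$-orthonormal frame. The field $S$ vanishes outside $U$. Given a bounded $g_0$-harmonic function $u$, consider the equation

$$u'=u+G\operatorname{div}(S\nabla u'). \tag{13}$$

Let $\Omega$ be any smooth relatively compact domain containing $\overline U$. By Schauder estimates, $f\mapsto G\operatorname{div}(S\nabla f)$ has norm $O(\|S\|_{C^2})$ on $C^{2,1/2}(\overline\Omega)$. For small $S$, a Neumann series therefore solves (13), and the solution depends smoothly on $S$. Formula (13) extends it to a $g'$-harmonic function on $N$. This function is bounded, because Green potentials of bounded compactly supported functions are bounded.

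It follows that the set $\mathcal O\subset\mathcal M_U$ of metrics with $\dim H^\infty\ge2n+2$ is an open neighborhood of $g$.

Let $\mathcal Z$ be the disjoint union of $\{(p,q):p\ne q\}$ and the set of nonzero tangent vectors. It is a manifold of dimension $2n$. An element $z\in\mathcal Z$ acts on functions by $z(u)=u(p)-u(q)$ or $z(u)=du(v)$. For compact $E\subset\mathcal Z$, let $\mathcal O_E$ consist of the metrics in $\mathcal O$ for which no $z\in E$ annihilates $H^\infty$. By compactness, finitely many functions witness this property, so (13) shows that $\mathcal O_E$ is open. By Baire's theorem and a compact exhaustion of $\mathcal Z$, it suffices to show that $\mathcal O_E$ is dense in $\mathcal O$.

Fix $g_0\in\mathcal O$. Choose bounded harmonic functions $u=(u_1,\dots,u_{2n+1})$ that are linearly independent modulo constants. Let $T$ be a smooth trace-free symmetric endomorphism field with compact support in $U$. The metric $g_0(e^{-sT}\cdot,\cdot)$ has $\mathrm{Id}+S=e^{sT}$. By (13), the derivative of the deformed $u$ at $s=0$ is $\dot u_T=G\operatorname{div}(T\nabla u)$.

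We claim that for each $z\in\mathcal Z$ the vectors $z(\dot u_T)$ span $\mathbb R^{2n+1}$. Let $G_z(y)=z(G(\cdot,y))$. This function is harmonic away from the one or two base points of $z$, and it is unbounded near them. If the claim fails, there is $c\ne0$ such that $u_c=\langle c,u\rangle$ satisfies

$$\int\langle\nabla G_z,T\nabla u_c\rangle\,dV=0$$

for all such $T$ supported away from the base points. Then the symmetric product of $\nabla G_z$ and $\nabla u_c$ is a multiple of the identity at every other point of $U$.

For nonzero vectors $v,w$ in dimension $n\ge2$, the matrix $vw^\top+wv^\top$ has the two distinct eigenvalues $\langle v,w\rangle\pm|v||w|$. So at each of these points one of the two gradients vanishes. By unique continuation [29], a harmonic function on a connected manifold that is constant on a nonempty open set is constant. Since $u_c$ is nonconstant, $\nabla u_c\ne0$ on some ball in $U$ avoiding the base points. Then $G_z$ is constant on this ball, and hence on the connected complement of the base points. This contradicts its unboundedness and proves the claim.

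By compactness there are fields $T_1,\dots,T_a$ such that the vectors $z(\dot u_{T_i})$ span $\mathbb R^{2n+1}$ for every $z\in E$. For small $s\in\mathbb R^a$, let $u^s$ solve (13) for the metric $g_s=g_0(e^{-\sum s_iT_i}\cdot,\cdot)$, with $\Omega$ containing all base points of $E$. The map $\Phi(s,z)=z(u^s)$ is a $C^1$ submersion near $\{0\}\times E$. Its zero set there is empty or a $C^1$ manifold of dimension

$$a+2n-(2n+1)=a-1.$$

The projection of this set to $\mathbb R^a$ has measure zero. Hence there are arbitrarily small $s$ with $\Phi(s,z)\ne0$ for all $z\in E$, and for these $g_s\in\mathcal O_E$. $\square$
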